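# Minimal Sample Support for Linearly Structured Scatter Matrices in (Mis)matched Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A structure is imposed on a scatter matrix largely in order to save samples. We determine how many can be saved for centered complex elliptically symmetric data and a linear structure, when no bound on the condition number is available. Every linear structure has a threshold $N_0$ that is both the maximum likelihood threshold and a limit for all estimators. With fewer than $N_0$ samples, the likelihood is unbounded with positive probability, and no estimator has a relative error that is bounded in probability uniformly over the structure. With $N_0$ samples, the Gaussian maximum likelihood estimator exists almost surely and has this uniform property, whatever the true density generator. We then compute $N_0$ for every sensor array, the structure being that entries depend only on differences of positions. In dimension $m$, it equals $\lceil m/2\rceil$ for single-channel centrosymmetric arrays and $m$ for all others. For Toeplitz matrices, we further show that the maximum likelihood estimator exists only with exponentially small probability when $N\le(1/4-\varepsilon)m$, for every true Toeplitz matrix.

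*Keywords:* Structured scatter matrix, maximum likelihood threshold, sample support, Toeplitz matrices, mismatched models.

## 1. Introduction

Adaptive processing often has to estimate an $m\times m$ covariance matrix from a small number $N$ of snapshots. The usual remedy is a linear structure [2, 3]. A Toeplitz matrix has only $2m-1$ real parameters, fewer than the $2m$ real numbers in one snapshot, so one might expect very few snapshots to suffice. Many algorithms for structured Maximum Likelihood (ML) estimation are available, for Gaussian data [3, 4, 5] and for heavy-tailed data [6].

Less is known about when the estimator that they seek exists. Fuhrmann and Miller [7] showed that the Gaussian likelihood is unbounded if the data lie in the range of a singular covariance matrix of the class, and that this is an obstacle for Toeplitz matrices with one snapshot. Related multidimensional structures are studied in [8]. Conversely, forward–backward averaging shows that $m/2$ snapshots suffice under persymmetry [9]. We claim no priority for the value $\lceil m/2\rceil$ in the special case of a uniform linear array. ML thresholds are known for path diagrams [10], for matrix normal models [11] and for generic linear models of the *inverse* covariance [12]. For general linear covariance models, [13] shows that the likelihood is well behaved once $N$ is a large multiple of $m$. With $N<m$, Toeplitz matrices can be estimated in absolute error [14], but such bounds do not control the small eigenvalues on which adaptive filters depend.

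Mériaux et al. [1] consider Complex Elliptically Symmetric (CES) data whose density generator may be misspecified. Their estimator, SESAME, first computes an unstructured M-estimate and then fits the structure. It reaches the misspecified Cramér–Rao bound as $N\to\infty$, and a recursive version is proposed for small samples. Both require $N>m$, because the first step ignores the structure. This raises the question of whether a method that uses the structure from the start could work with far fewer samples.

In this paper, we answer this question for linear structures.

- We define a threshold $N_0$ for every linear structure. Below it, no estimator has a uniformly bounded relative error, even if it knows the true generator (Theorem 1). From $N_0$ on, the Gaussian ML estimator has one, even under mismatch (Theorem 2). To our knowledge, this identification of the ML threshold with a limit for all estimators is new.
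- For the stationarity structure of an arbitrary array, $N_0$ is $\lceil m/2\rceil$ if the array is single-channel and centrosymmetric, and $m$ otherwise (Theorem 3). In this sense, stationarity saves no sample beyond forward–backward averaging.
- For the standard arrays, failure of ML is typical for *every* true matrix. It is almost sure for multichannel arrays when $N<m$, and for non-collinear centrosymmetric arrays when $N\le m/2-1$ (Theorem 4). For the uniform linear array, it has overwhelming probability when $N\le(1/4-\varepsilon)m$ (Theorem 5).

Theorem 1 is a worst-case statement, and Theorems 4 and 5 concern the global maximum of the likelihood. They do not exclude useful local maxima or regularized estimators for well-conditioned matrices.

Section 2 sets up the problem and Section 3 defines the threshold. Section 4 establishes its statistical meaning and Section 5 computes it for arrays. Special cases are treated in Section 6, examples are given in Section 7, and Section 8 concludes.

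In the following, $A^H$, $A^+$ and $|A|$ denote the conjugate transpose, the pseudo-inverse and the determinant. The bar denotes complex conjugation and $e_j$ is a coordinate vector. Distances between matrices use the Frobenius norm $\|\cdot\|$. "Null" and "almost every" refer to Lebesgue measure. We assume $m\ge2$.

## 2. Background and Problem Setup

### 2.1. CES distribution

The observations are $y_n=R^{1/2}z_n\in\mathbb C^m$, $n=1,\dots,N$. The $z_n$ are i.i.d. with density proportional to $g(\|z\|^2)$, where the *true* generator $g$ is arbitrary [15]. We write $Y=[y_1,\dots,y_N]=R^{1/2}Z$ and denote the law of $Y$ by $\mathbb P_R$.

The direction of $z_n$ is uniform. Hence an event that is invariant under positive rescaling of each column has the same probability as for Gaussian data.

### 2.2. Mismatched ML estimators

The *assumed* generator $g_{\rm mod}$ is continuous and positive on $(0,\infty)$. An ML estimator is a minimizer over the structure of

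$$\ell(T)=\log|T|-\frac1N\sum_{n=1}^N\log g_{\rm mod}(y_n^HT^{-1}y_n).\tag{1}$$

The Gaussian ML estimator corresponds to $g_{\rm mod}(t)=e^{-t}$. We also allow $g_{\rm mod}(t)=t^{-m}$, which gives Tyler's criterion. We call $g_{\rm mod}$ *regular* if, for some $C,\gamma>0$,

$$t^mg_{\rm mod}(t)\le C\min(t,1/t)^\gamma\qquad(t>0).\tag{2}$$

The Gaussian, generalized Gaussian, Student, W and K generators of [1, Table 1] are regular.

### 2.3. Problem setup

Let $\mathcal L$ be a real linear space of Hermitian matrices, of dimension $P$, that contains a positive definite matrix. The structure is $\mathcal S=\{T\in\mathcal L:T\succ0\}$, and $R\in\mathcal S$. We measure the relative error of a positive definite estimate by

$$\kappa(\widehat R,R)=\lambda_{\max}(R^{-1}\widehat R)/\lambda_{\min}(R^{-1}\widehat R).$$

This quantity ignores the scale, which is not preserved under mismatch. The problem is invariant under $Y\mapsto AY$, $\mathcal L\mapsto A\mathcal LA^H$ for invertible $A$. We may therefore assume $I\in\mathcal L$ when convenient.

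We use standard facts on semialgebraic sets [16, 17]. They are closed under projection. Such a set either has an interior point or lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ outside a set of lower dimension.

## 3. The Threshold of a Linear Structure

### 3.1. Definition

Following [7], consider the failure set

$$\mathcal B_N=\{Y\in\mathbb C^{m\times N}:\ \operatorname{span}Y\subset\operatorname{span}T\text{ for some singular }T\in\mathcal L,\ T\succeq0\},\tag{3}$$

and define $N_0=\min\{N\ge1:\mathcal B_N\text{ is null}\}$.

The set $\mathcal B_N$ is semialgebraic and invariant under rescaling of columns. Thus $\mathbb P_R(\mathcal B_N)$ does not depend on $g$, and it is positive when $N<N_0$. Since $\mathcal B_{N+1}\subset\mathcal B_N\times\mathbb C^m$, the set $\mathcal B_N$ is null for all $N\ge N_0$. Clearly $N_0\le m$.

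The next lemma is the observation of [7], stated for any generator.

**Lemma 1.** If $Y\in\mathcal B_N$ has no zero column, then $\ell$ is unbounded below on $\mathcal S$ for every $g_{\rm mod}$.

*Proof.* Assume $I\in\mathcal L$ and take $T$ as in (3). As $\varepsilon\downarrow0$, we have $y_n^H(T+\varepsilon I)^{-1}y_n\to y_n^HT^+y_n\in(0,\infty)$, whereas $\log|T+\varepsilon I|\to-\infty$. ∎

### 3.2. A tangent criterion

Suppose that $I\in\mathcal L$ and that $T\in\mathcal L$ is positive semidefinite with kernel $\mathbb Cv$. For small $\Delta\in\mathcal L$, the lowest eigenvalue $\lambda(\Delta)$ of $T+\Delta$ is simple. Hence $T+\Delta-\lambda(\Delta)I$ belongs to $\mathcal L$, is positive semidefinite, and has a kernel spanned by a smooth vector

$$v(\Delta)=v-T^+\Delta v+O(\|\Delta\|^2).\tag{4}$$

**Lemma 2.** In this situation, let $q$ be the real dimension of $\mathcal Lv=\{\Delta v:\Delta\in\mathcal L\}$. Then $N_0\ge\lceil q/2\rceil$.

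*Proof.* Since $v^H\Delta v$ is real and $I\in\mathcal L$, we have $\mathcal Lv\cap\mathbb Cv=\mathbb Rv$. So $\mathcal V=T^+\mathcal Lv$ is a real subspace of $v^\perp$ of dimension $q-1$. Let $2N\le q-1$.

A real basis of a complement of $\mathcal V\cap i\mathcal V$ in $\mathcal V$ is linearly independent over $\mathbb C$ modulo $\mathcal V\cap i\mathcal V$. We can therefore define a complex linear map $Y_0^H:\mathbb C^m\to\mathbb C^N$ that vanishes on $v$ and maps $\mathcal V$ onto $\mathbb C^N$. To do so, send a complex basis of $\mathcal V\cap i\mathcal V$ to coordinate vectors, and pairs of the remaining basis vectors to $(e_n,ie_n)$, until $\mathbb C^N$ is filled.

By (4), the map $(\Delta,Y)\mapsto Y^Hv(\Delta)$ vanishes at $(0,Y_0)$ and its derivative in $\Delta$ is onto there. By the implicit function theorem, every $Y$ near $Y_0$ satisfies $Y^Hv(\Delta)=0$ for some small $\Delta$. So $\mathcal B_N$ has an interior point. ∎

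**Corollary 1.** If $P\ge2$, then $N_0\le\min(m,\lfloor P/2\rfloor)$. Equality holds for $\mathcal L=\operatorname{span}(I,A_2,\dots,A_P)$ and almost every choice of Hermitian $A_2,\dots,A_P$.

*Proof.* The singular matrices of unit norm in $\mathcal L$ form a set of dimension at most $P-2$. Hence $\dim\mathcal B_N\le P-2+2N(m-1)$, which is less than $2mN$ when $N\ge\lfloor P/2\rfloor$.

For equality, apply Lemma 2 to $T=A_2-\lambda_{\min}(A_2)I$. The vectors $A_3v,\dots,A_Pv$ are generic in the $(2m-1)$-dimensional space $\{w:v^Hw\in\mathbb R\}$, so $q=\min(P-1,2m-1)$. ∎

## 4. Statistical Analysis

### 4.1. Below the threshold

**Theorem 1.** Let $N<N_0$, and let $g$ be any true generator.

(i) The criterion $\ell$ is unbounded below with positive probability, for every $R\in\mathcal S$ and every $g_{\rm mod}$. Moreover, $\sup_{R\in\mathcal S}\mathbb P_R(\mathcal B_N)=1$.

(ii) For every positive definite estimator $\widehat R=\widehat R(Y)$, structured or not, and every $t<\infty$,

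$$\inf_{R\in\mathcal S}\mathbb P_R\big(\kappa(\widehat R,R)\le t\big)=0.$$

*Proof.* The first assertion is Lemma 1. For the others, we construct matrices whose condition number diverges while the law of the data converges. Arguments of this type go back at least to Gleser and Hwang [18].

Assume $I\in\mathcal L$. The set $\mathcal B_N$ has an interior point. By semialgebraic selection, there are an open ball $\Omega\subset\mathbb C^{m\times N}$ and a $C^1$ map $U\mapsto T(U)\in\mathcal L$ on $\Omega$ with the following properties:

- $T(U)$ is positive semidefinite, singular, and of constant nonzero rank;
- its nonzero eigenvalues are at least some $c>0$;
- $\operatorname{span}U\subset\operatorname{span}T(U)$.

Let $\Pi(U)$ be the orthogonal projector onto $\operatorname{span}T(U)$. Put $R_\varepsilon(U)=T(U)+\varepsilon^2I$ and

$$F_\varepsilon(U,Z)=R_\varepsilon(U)^{1/2}Z=\big[(T+\varepsilon^2\Pi)^{1/2}+\varepsilon(I-\Pi)\big]Z.$$

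Since the rank is constant, $F_\varepsilon\to F_0$ locally in $C^1$ as $\varepsilon\downarrow0$.

We have the identity

$$F_0\big(U,(T(U)^+)^{1/2}U\big)=U.$$

Differentiating it shows that, for each $U$, the differential of $F_0$ is onto at some point $(U,Z)$. For fixed $U$, the minors of this differential are polynomials in $Z$. It is therefore onto at almost every $(U,Z)$.

Draw $U$ uniformly in $\Omega$, independently of $Z$, and set $Y_\varepsilon=F_\varepsilon(U,Z)$. By Appendix A, the law of $Y_\varepsilon$ converges in total variation to that of $Y_0$. For $\varepsilon>0$, it is a mixture of the laws $\mathbb P_{R_\varepsilon(U)}$, and $R_\varepsilon(U)\in\mathcal S$. Since $Y_0\in\mathcal B_N$, we get $\mathbb P(Y_\varepsilon\in\mathcal B_N)\to1$, which completes (i).

Next, $\kappa(R_\varepsilon(U),I)\ge c/\varepsilon^2$, and $\kappa(R,I)\le\kappa(\widehat R,R)\,\kappa(\widehat R,I)$ always holds. Thus

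$$\mathbb P\big(\kappa(\widehat R(Y_\varepsilon),R_\varepsilon(U))\le t\big)\le\mathbb P\Big(\kappa(\widehat R(Y_0),I)\ge\frac{c}{t\varepsilon^2}\Big)+o(1)\longrightarrow0.$$

The left side is an average of the probabilities in (ii). ∎

### 4.2. At and above the threshold

**Lemma 3.** Suppose that $I\in\mathcal L$ and $\eta=\operatorname{dist}(Y,\mathcal B_N)>0$. Then a Gaussian ML estimator exists, and each one satisfies

$$\kappa(\widehat R,I)\le(\|Y\|/\eta)^{2m}.$$

*Proof.* Let $T\in\mathcal S$ have lowest eigenvalue $\lambda$, and let $\Pi$ project onto the corresponding eigenspace. The matrix $T-\lambda I$ belongs to $\mathcal L$, is positive semidefinite and singular, and its range contains the columns of $(I-\Pi)Y$. Hence $\|\Pi Y\|\ge\eta$. With $S=YY^H/N$, this gives

$$\operatorname{Tr}(T^{-1}S)\ge\frac{\eta^2}{N\lambda}.\tag{5}$$

Therefore $\ell(T)\ge\log|T|+\eta^2/(N\lambda)\ge m\log\lambda+\eta^2/(N\lambda)$. On a sublevel set, $\lambda$ is bounded away from zero and $|T|$ is bounded. Such a set is compact, so a minimizer $\widehat R$ exists.

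Optimality under scaling gives $\operatorname{Tr}(\widehat R^{-1}S)=m$, so $\lambda_{\min}(\widehat R)\ge\eta^2/(Nm)$ by (5). Comparison with $(\operatorname{Tr}S/m)I$ gives $|\widehat R|\le(\operatorname{Tr}S/m)^m$. The result follows from $\kappa(\widehat R,I)\le|\widehat R|/\lambda_{\min}(\widehat R)^m$. ∎

**Theorem 2.** Let $N\ge N_0$, and let $g$ be any true generator. A Gaussian ML estimator $\widehat R$ exists almost surely and, for any choice of it,

$$\lim_{t\to\infty}\ \sup_{R\in\mathcal S}\mathbb P_R\big(\kappa(\widehat R,R)>t\big)=0.$$

*Proof.* Some nonzero real polynomial $Q$, of degree $D$ say, vanishes on $\mathcal B_N$. Let $\mathcal Q$ be the compact set of real polynomials on $\mathbb C^{m\times N}$ of degree at most $D$ with unit coefficient norm.

For $R\in\mathcal S$, the whitened structure $R^{-1/2}\mathcal LR^{-1/2}$ contains $I$, and its failure set is $R^{-1/2}\mathcal B_N$. This set lies in the zero set of $Q(R^{1/2}\,\cdot)$, which is a nonzero multiple of an element of $\mathcal Q$. In particular, $\eta=\operatorname{dist}(Z,R^{-1/2}\mathcal B_N)$ is almost surely positive. Lemma 3 then gives existence and

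$$\kappa(\widehat R,R)\le(\|Z\|/\eta)^{2m}.$$

Put $\omega(s)=\sup_{Q'\in\mathcal Q}\mathbb P(|Q'(Z)|\le s)$. Then $\omega(s)\to0$ as $s\downarrow0$. Otherwise, compactness and Fatou's lemma would give some $Q'\in\mathcal Q$ with $\mathbb P(Q'(Z)=0)>0$, although $Z$ has a density.

The elements of $\mathcal Q$ have a common Lipschitz constant $K_B$ on the ball of radius $B+1$. For $0<s<1$, it follows that

$$\mathbb P_R\big(\kappa(\widehat R,R)>(B/s)^{2m}\big)\le\mathbb P(\|Z\|>B)+\omega(K_Bs).$$

The right side does not depend on $R$. Take $B$ large and then $s$ small. ∎

## 5. Stationarity on an Arbitrary Array

Consider sensors at distinct positions $x_1,\dots,x_M\in\mathbb R^d$, with $p$ channels each, so that $m=Mp$. The *stationarity structure* $\mathcal L$ consists of the Hermitian matrices whose $p\times p$ block $(j,k)$ depends only on $x_j-x_k$. It includes the Toeplitz, block-Toeplitz and multilevel Toeplitz structures, and those of sparse arrays.

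The array is *centrosymmetric* if $x_j+x_{\pi(j)}$ is constant for some permutation $\pi$. We then write $J$ for the matrix of $\pi$, which satisfies $J^2=I$.

**Theorem 3.** For the stationarity structure,

$$N_0=\begin{cases}\lceil m/2\rceil&\text{if }p=1\text{ and the array is centrosymmetric},\\ m&\text{otherwise}.\end{cases}$$

For $N\ge N_0$, an ML estimator exists almost surely for every regular $g_{\rm mod}$ and every true $g$.

*Proof.*

**Step 1: existence.** In the first case, $J\bar TJ=T$ for all $T\in\mathcal L$. So $\ell$ is unchanged if we replace the data by the $K=2N$ vectors $y_n,J\bar y_n$. In the second case, keep the $K=N$ original vectors. Denote these vectors by $u_1,\dots,u_K$ and suppose that $K\ge m$. Almost surely, any $m$ of them are linearly independent, since their determinant is a nonzero polynomial in the entries of $Y$ and $\bar Y$.

Put $q_k=u_k^HT^{-1}u_k$. By (2),

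$$\ell(T)\ge\Big[\log|T|+\frac mK\sum_k\log q_k\Big]+\frac\gamma K\sum_k|\log q_k|-\log C.$$

For a set $E$ of $m$ indices, Hadamard's inequality gives $|T|\prod_{k\in E}q_k\ge|\det(u_k)_{k\in E}|^2$. Averaging the logarithms over $E$ bounds the bracket below, independently of $T$.

On a sublevel set of $\ell$, all $|\log q_k|$ are therefore bounded. This bounds $T^{-1}$, and also $|T|$. The set is compact and a minimizer exists. By Lemma 1, $N_0$ is at most the stated value.

**Step 2: reduction to integer positions.** The differences $x_j-x_k$ generate a free abelian group. Some homomorphism from this group to $\mathbb Z$ is injective on the finite set of differences. It changes neither $\mathcal L$ nor centrosymmetry. So we may assume that the positions are integers $0=x_1<\dots<x_M=D$.

To a vector $u$ with blocks $u_j\in\mathbb C^p$, associate the polynomial $u(z)=\sum_ju_jz^{x_j}$.

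**Step 3: several channels.** Let $p\ge2$. For $v$ outside a proper algebraic set, the first component $v^{(1)}(z)$ of $v(z)$ has degree $D$ and is coprime to the second component $v^{(2)}(z)$. Indeed, this holds for the pair $(z^D,1)$.

For such a $v$, let $\Pi(z)$ project onto $v(z)^\perp$, and define $T\in\mathcal L$ by

$$u^HTu=\int_0^{2\pi}u(e^{i\theta})^H\,\Pi(e^{i\theta})\,u(e^{i\theta})\,d\theta.$$

Then $T\succeq0$, and $Tu=0$ exactly when $u(z)$ is parallel to $v(z)$ on the unit circle. In that case $u^{(1)}v^{(2)}=u^{(2)}v^{(1)}$. So $v^{(1)}$ divides $u^{(1)}$, the quotient is a constant, and $u\in\mathbb Cv$. Thus $\ker T=\mathbb Cv$.

If $Y$ is standard Gaussian and $N<m$, a uniformly chosen unit vector orthogonal to its columns is uniform on the sphere. It almost surely avoids the exceptional set. Hence

$$\text{almost every }Y\text{ belongs to }\mathcal B_N\qquad(p\ge2,\ N<m).\tag{6}$$

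**Step 4: one channel.** Let $p=1$, and write $\tilde u(z)=z^D\,\overline{u(1/\bar z)}$. For $|z|=1$, the vector $a(z)=(z^{-x_j})_j$ satisfies $a(z)a(z)^H\in\mathcal L$ and $a(z)^Hu=u(z)$. If $u$ is orthogonal to $\mathcal Lv$ for the real inner product, then $\Re\big(\overline{u(z)}v(z)\big)=0$ on the circle, that is,

$$\tilde u\,v+u\,\tilde v=0.\tag{7}$$

The difference $D$ occurs only once. Hence $T_0=I-e_1e_m^H-e_me_1^H$ belongs to $\mathcal L$. It is positive semidefinite, and its kernel is spanned by $v_0=e_1+e_m$.

We have $v_0(z)=\tilde v_0(z)=1+z^D$, so (7) becomes $\tilde u=-u$. A nonzero $u$ and $iu$ cannot both satisfy this equation, so its solutions have real dimension at most $m$. Thus $\dim\mathcal Lv_0\ge m$, and Lemma 2 gives $N_0\ge\lceil m/2\rceil$.

**Step 5: one channel, no central symmetry.** Now there is a $k$, with $1<k<m$, such that $D-x_k$ is not a position. Let $\Delta\in\mathcal L$ have the entry $\alpha$ at the difference $x_k$, the entry $\bar\alpha$ at $-x_k$, and zeros elsewhere. Then $\Delta e_1=\alpha e_k$ and $\Delta e_m=0$. By (4), for small $s>0$, some positive semidefinite matrix of $\mathcal L$ has its kernel spanned by a vector $v$ with

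$$v(z)=1+z^D-s\alpha z^{x_k}+O(s^2).$$

This polynomial has exactly one root near each solution $\zeta$ of $\zeta^D=-1$, namely

$$\zeta(s)=\zeta\big(1-s\alpha\zeta^{x_k}/D\big)+O(s^2).$$

Choose $\alpha$ so that $\Re(\alpha\zeta^{x_k})\ne0$ for all these $\zeta$. For small $s>0$, no $\zeta(s)$ then lies on the unit circle. The only root of $\tilde v$ near $\zeta$ is $1/\overline{\zeta(s)}\ne\zeta(s)$, so $v$ and $\tilde v$ are coprime.

Equation (7) now forces $v$ to divide $u$. As $\deg v=D$, we get $u=cv$ with $c+\bar c=0$. Thus $\dim\mathcal Lv\ge2m-1$, and Lemma 2 gives $N_0\ge m$. ∎

**Remark.** Theorem 3 concerns the linear structure, as used in [1, Section 3.2]. For irregular arrays, $\mathcal S$ may contain matrices that have no nonnegative spectral measure. Step 5 does not cover the smaller convex model obtained by requiring such a measure.

## 6. Special Cases

We now study the probability of failure at a fixed true matrix. For a single-channel centrosymmetric array, put $\mathcal H=\{v:J\bar v=v\}$. This is a real Euclidean space of dimension $m$, and $\mathbb C^m=\mathcal H\oplus i\mathcal H$. For standard Gaussian $Y$, the condition $Y^Hv=0$ amounts to $2N$ independent isotropic Gaussian equations on $\mathcal H$.

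### 6.1. Case 1: multichannel and non-collinear arrays

**Theorem 4.** For the stationarity structure, every $R\in\mathcal S$, every $g$ and every $g_{\rm mod}$, the criterion $\ell$ is almost surely unbounded below in each of the following cases:

(i) $p\ge2$ and $N<m$;

(ii) $p=1$, the array is centrosymmetric and not contained in a line, and $2N\le m-2$.

*Proof.* Case (i) is (6). In case (ii), it suffices to show that a standard Gaussian $Y$ almost surely lies in $\mathcal B_N$.

Translate so that $x_1=0$, and identify the group generated by the positions with $\mathbb Z^\rho$. Then $\rho\ge2$. Define $u(z)$ and $a(z)$ as before, now with $z\in(\mathbb C\setminus\{0\})^\rho$. With $c=x_j+x_{\pi(j)}$, the function

$$f_v(\theta)=e^{-i\langle c,\theta\rangle/2}\,v(e^{i\theta}),\qquad\theta\in\mathbb R^\rho,\tag{8}$$

is real for $v\in\mathcal H$.

By Bertini's theorem [19], a generic hyperplane section of an irreducible complex variety of dimension at least two is reduced and irreducible. So, for $v$ outside a proper algebraic set, the Laurent polynomial $v(z)$ is irreducible and all its coefficients are nonzero. This exceptional set meets $\mathcal H$ in a proper real algebraic subset.

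Fix $\theta_1,\theta_2$ such that the functionals $v\mapsto f_v(\theta_1)$ and $v\mapsto f_v(\theta_2)$ are independent on $\mathcal H$. The space $E=\{v\in\mathcal H:Y^Hv=0\}$ is uniformly distributed and has dimension at least two. Almost surely, the two functionals are independent on $E$, and $E$ is not contained in the exceptional set. We can then choose a non-exceptional $v\in E$ with $f_v(\theta_1)>0>f_v(\theta_2)$.

Suppose that $u(e^{i\theta})$ vanishes on the zero set of $f_v$. If $v$ did not divide $u$, their common zeros would have complex dimension at most $\rho-2$. The zero set of $f_v$ would then have real dimension at most $\rho-2$ and could not separate $\theta_1$ from $\theta_2$. So $v$ divides $u$. The Newton polytope of $u$ lies in that of $v$, hence $u\in\mathbb Cv$.

Consequently, the vectors $a(e^{i\theta})$ with $f_v(\theta)=0$ span $v^\perp$. A finite sum of the corresponding matrices $aa^H$ belongs to $\mathcal L$ and has range $v^\perp$, which contains the data. ∎

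### 6.2. Case 2: the uniform linear array

Here $x_j=j-1$ and $\mathcal L$ is the space of Hermitian Toeplitz matrices. Put $b(\theta)=e^{i(m-1)\theta/2}a(e^{i\theta})$, so that $b(\theta)^Hv=f_v(\theta)$.

By Carathéodory's theorem [20], a positive semidefinite Toeplitz matrix of rank $r<m$ is a positive combination of $r$ matrices $b(\theta)b(\theta)^H$ with distinct $\theta\in[0,2\pi)$. The same holds for $r=m$: first subtract the multiple of $b(0)b(0)^H$ that makes the matrix singular.

**Theorem 5.** Consider the Toeplitz structure and any true generator $g$.

(i) For every $R\in\mathcal S$ and every $g_{\rm mod}$,

$$\mathbb P_R(\ell\text{ is bounded below})\le2^{-(m-1)}\sum_{k=0}^{2N-1}\binom{m-1}{k}.\tag{9}$$

If $4N\le m+1$, the right side is at most $\exp\big(-(m+1-4N)^2/(2m-2)\big)$.

(ii) There are absolute constants $c>0$ and $m_0$ such that, for $R=I$, $m\ge m_0$ and $N\ge(1/2-c)m$, a Gaussian ML estimator exists with probability at least $1-e^{-cm}$.

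*Proof.* Write $R=AA^H$, where $A$ has columns $\sqrt{w_j}\,b(\theta_j)$, with $w_j>0$ and $0\le\theta_1<\dots<\theta_m<2\pi$. Then $Y$ has the law of $AZ$. To compute $\mathbb P_R(\mathcal B_N)$, we may take $Z$ Gaussian.

The map

$$v\mapsto\xi=A^Hv=\big(\sqrt{w_j}\,f_v(\theta_j)\big)_j$$

is a bijection from $\mathcal H$ to $\mathbb R^m$. The condition $Y^Hv=0$ becomes $G\xi=0$, where $G=[\Re Z,\Im Z]^T$ is a real $2N\times m$ matrix with i.i.d. centered Gaussian entries. Its law does not involve $R$.

Suppose that $\ker G$ contains a vector $\xi$ with strictly alternating signs. Then $f_v$ has $m-1$ distinct zeros $\varphi_i\in(\theta_1,\theta_m)$. The Toeplitz matrix $\sum_ib(\varphi_i)b(\varphi_i)^H$ has rank $m-1$ and kernel $\mathbb Cv$. Therefore $Y\in\mathcal B_N$.

Change the sign of every other column of $G$, which preserves its law. If the new columns lie in no closed half-space through the origin, they have a strictly positive linear dependence, and such a $\xi$ exists. By Wendel's theorem [21], $m$ i.i.d. points of $\mathbb R^{2N}$ with a symmetric density lie in such a half-space with probability equal to the right side of (9). Lemma 1 gives (9), and Hoeffding's inequality gives the exponential bound.

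Part (ii) is proved in Appendix B. ∎

Half-space probabilities also govern the existence of the ML estimator in logistic regression [22]. Here, Carathéodory's decomposition is what makes the bound uniform in $R$.

## 7. Applications and Numerical Values

Table 1 evaluates Theorem 3 for several structures with $m=64$. Moving the last sensor of a uniform linear array by one spacing adds two parameters and doubles the threshold.

| Array | Parameters $P$ | Threshold $N_0$ |
|---|---|---|
| Linear, positions $0,\dots,63$ | 127 | 32 |
| Linear, positions $0,\dots,62,64$ | 129 | 64 |
| Rectangular, $8\times8$ | 225 | 32 |
| Uniform linear, 8 sensors with 8 channels | 960 | 64 |
| No structure | 4096 | 64 |

*Table 1: Exact thresholds in dimension 64.*

For a uniform linear array with $m=128$ and $N=16$, the data contain 4096 real numbers and the model has 255 parameters. Yet, by Theorem 5, an ML estimator exists with probability less than $10^{-7}$, for every true Toeplitz matrix. The same is true of a minimizer of Tyler's criterion.

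The requirement $N>m$ of SESAME exceeds $N_0$ by one sample for multichannel and for non-centrosymmetric arrays. For single-channel centrosymmetric arrays, its first step can be run on the $2N$ vectors $y_n,J\bar y_n$. It then requires $2N>m$, which exceeds $N_0$ by at most one sample. So the unstructured first step costs at most one sample compared with any method whose relative error is uniformly bounded in probability.

## 8. Conclusion

For centered CES data and any linear structure, the number of samples needed for the Gaussian ML estimator to exist almost surely is also the number needed by any estimator to have a relative error uniformly bounded in probability. We computed this number for generic structures and for the stationarity structure of every array. In the latter case it depends only on the dimension, on central symmetry and on whether there are several channels.

Theorem 2 is qualitative and gives no useful error constants. For a uniform linear array in white noise, Theorem 5 places the transition for the Gaussian ML estimator between $m/4$ and $(1/2-c)m$ asymptotically, and we have not determined its exact location. For single-channel arrays not covered by Theorems 4 and 5, we obtain the exact threshold but no estimate of the failure probability at a given true matrix.

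## 9. Appendices

### 9.1. Appendix A: convergence in total variation

The following fact is classical [23]. Let $\xi$ have a density on an open subset of $\mathbb R^a$. Let $F_\varepsilon\to F_0$ locally in $C^1$, with values in $\mathbb R^b$, and suppose that $dF_0$ is onto almost everywhere. Then the law of $F_\varepsilon(\xi)$ converges to that of $F_0(\xi)$ in total variation.

To prove it, note that the set where $dF_0$ is onto is open and has full measure. By approximation in $L^1$ and a partition of unity, it suffices to treat a continuous density with compact support in a small ball of this set.

Choose a linear map $\Lambda$ such that $(F_0,\Lambda)$ has an invertible, nearly constant differential on that ball. For small $\varepsilon$, the map $(F_\varepsilon,\Lambda)$ is then also a diffeomorphism there. By the change of variables formula, the image densities converge pointwise. They converge in $L^1$ by Scheffé's lemma. Integrating out the coordinates $\Lambda$ proves the claim.

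### 9.2. Appendix B: proof of Theorem 5(ii)

Let $\mathcal C\subset\mathcal H$ be the closed cone of vectors $v$ such that

$$f_v(\theta)=\beta\prod_{i=1}^{m-1}\sin\frac{\theta-\varphi_i}{2},\qquad\beta,\varphi_i\in\mathbb R.$$

By Carathéodory's theorem, the kernel of every singular positive semidefinite Toeplitz matrix contains a unit vector of $\mathcal C$. Hence $\mathcal B_N$ lies in the closed set

$$\mathcal B'=\{Y:Y^Hv=0\text{ for some unit }v\in\mathcal C\}.$$

By Lemma 3, it suffices to bound $\mathbb P_I(\mathcal B')$. We may take the data Gaussian.

Let $h$ be standard Gaussian in $\mathcal H$, and let $w$ be the expected supremum of $\langle h,v\rangle$ over the unit vectors of $\mathcal C$. Gordon's inequality [24] and Gaussian concentration give

$$\mathbb P_I(\mathcal B')\le\exp\Big(-\tfrac12\big(\sqrt{2N-1}-w\big)^2\Big)\quad\text{if }w<\sqrt{2N-1}.\tag{10}$$

Since $\mathcal C$ is a symmetric cone, $w^2\le m-\mathbb E\operatorname{dist}(h,\mathcal C)^2$.

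Define $j_v(\theta)=\big(f_v,\ f_v'/m,\ f_v''/m^2\big)(\theta)$. For $v\in\mathcal C$, the function $\log|f_v|$ is concave between its zeros, so $(f_v')^2\ge f_vf_v''$. Thus $j_v(\theta)$ lies in the closed cone

$$\Gamma=\{(t_0,t_1,t_2)\in\mathbb R^3:t_1^2\ge t_0t_2\}.$$

Parseval's identity gives $\frac1{2\pi}\int_0^{2\pi}\|j_u(\theta)\|^2d\theta\le2\|u\|^2$. Applying it to $u=h-v$ with $v\in\mathcal C$ yields

$$\operatorname{dist}(h,\mathcal C)^2\ge\frac1{4\pi}\int_0^{2\pi}\operatorname{dist}\big(j_h(\theta),\Gamma\big)^2d\theta.$$

The Gaussian vector $j_h(\theta)/\sqrt m$ has a law independent of $\theta$. Its covariance converges to the positive definite matrix

$$\begin{pmatrix}1&0&-1/12\\0&1/12&0\\-1/12&0&1/80\end{pmatrix}.$$

The complement of $\Gamma$ is open and nonempty. Hence $\mathbb E\operatorname{dist}(h,\mathcal C)^2\ge c_0m$ for an absolute constant $c_0>0$ and all large $m$. So $w\le\sqrt{(1-c_0)m}$, and (10) gives the result for a sufficiently small $c$. ∎

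## References

[1] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, P. Forster, Robust estimation of structured scatter matrices in (mis)matched models, Signal Processing 165 (2019).

[2] T. W. Anderson, Asymptotically efficient estimation of covariance matrices with linear structure, Annals of Statistics 1 (1973) 135–141.

[3] J. P. Burg, D. G. Luenberger, D. L. Wenger, Estimation of structured covariance matrices, Proceedings of the IEEE 70 (1982) 963–974.

[4] A. Aubry, P. Babu, A. De Maio, M. Rosamilia, New methods for MLE of Toeplitz structured covariance matrices with applications to radar problems, arXiv:2307.03923.

[5] D. Busbib, A. Wiesel, The optimization landscape of Carathéodory decomposition of Toeplitz covariances, arXiv:2511.01605.

[6] Y. Sun, P. Babu, D. P. Palomar, Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions, IEEE Transactions on Signal Processing 64 (2016) 3576–3590.

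[7] D. R. Fuhrmann, M. I. Miller, On the existence of positive-definite maximum-likelihood estimates of structured covariance matrices, IEEE Transactions on Information Theory 34 (1988) 722–729.

[8] T. A. Barton, D. R. Fuhrmann, Covariance structures for multidimensional data, Multidimensional Systems and Signal Processing 4 (1993).

[9] R. Nitzberg, Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing, IEEE Transactions on Aerospace and Electronic Systems 16 (1980) 124–127.

[10] M. Drton, C. Fox, A. Käufl, G. Pouliot, The maximum likelihood threshold of a path diagram, Annals of Statistics 47 (2019) 1536–1553.

[11] H. Derksen, V. Makam, Maximum likelihood estimation for matrix normal models via quiver representations, SIAM Journal on Applied Algebra and Geometry 5 (2021) 338–365.

[12] D. I. Bernstein, S. J. Gortler, L. Theran, Maximum likelihood thresholds of generic linear concentration models, arXiv:2305.06280.

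[13] P. Zwiernik, C. Uhler, D. Richards, Maximum likelihood estimation for linear Gaussian covariance models, Journal of the Royal Statistical Society B 79 (2017) 1269–1292.

[14] Y. C. Eldar, J. Li, C. Musco, C. Musco, Sample efficient Toeplitz covariance estimation, arXiv:1905.05643.

[15] E. Ollila, D. E. Tyler, V. Koivunen, H. V. Poor, Complex elliptically symmetric distributions: survey, new results and applications, IEEE Transactions on Signal Processing 60 (2012) 5597–5625.

[16] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[17] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[18] L. J. Gleser, J. T. Hwang, The nonexistence of 100(1−α)% confidence sets of finite expected diameter in errors-in-variables and related models, Annals of Statistics 15 (1987) 1351–1362.

[19] J.-P. Jouanolou, Théorèmes de Bertini et applications, Birkhäuser, 1983.

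[20] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, University of California Press, 1958.

[21] J. G. Wendel, A problem in geometric probability, Mathematica Scandinavica 11 (1962) 109–111.

[22] E. J. Candès, P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, Annals of Statistics 48 (2020) 27–42.

[23] Yu. A. Davydov, M. A. Lifshits, N. V. Smorodina, Local Properties of Distributions of Stochastic Functionals, American Mathematical Society, 1998.

[24] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, Springer, 1988, pp. 84–106.
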